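# A REFLECTION PROOF OF THE KIEFER–WOLFOWITZ INEQUALITY FOR THE EMPIRIC DISTRIBUTION FUNCTION OF RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** For points $x,y$ of $\mathbb R^m$, write $y<x$ if $y_j<x_j$ for every $j$. Consider independent random vectors $X_1,X_2,\dots$ in $\mathbb R^m$, each with the distribution function (d.f.) $F(x)=P\{X_1<x\}$. Nothing is assumed about $F$. Let $I_i(x)$ be the indicator of the event $X_i<x$, so that $S_n(x)=n^{-1}\sum_{i\le n}I_i(x)$ is the empiric d.f. Its deviations from $F$ are measured by

$$D_n^+=\sup_x\,[S_n(x)-F(x)],\qquad D_n^-=\sup_x\,[F(x)-S_n(x)],\qquad D_n=\max(D_n^+,D_n^-).$$

Put $G_n(r)=P\{n^{1/2}D_n<r\}$, and form $G_n^+$ and $G_n^-$ in the same way from $D_n^+$ and $D_n^-$. Our purpose is to give a short proof of the principal theorem of Kiefer and Wolfowitz [1], in the following explicit form.

**THEOREM 1.** *Whatever the dimension $m$, the sample size $n$, and the d.f. $F$, we have for every $r>0$*

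$$1-G_n(r)<2^{m+2}e^{-r^2/4},\tag{1.1}$$

$$1-G_n^+(r)<2^{m+1}e^{-r^2/4},\tag{1.2}$$

$$1-G_n^-(r)<2^{m+1}e^{-r^2/4}.\tag{1.3}$$

In [1] the right members are $c_0e^{-cr^2}$, with both constants depending on $m$. The values of $c$ given there are $.0157$ for $m=2$ and $.000107$ for $m=3$. The difficulty of the theorem is that $c_0$ must not grow with $n$. Counting the subsets of the sample cut out by orthants, as in [2], leaves a factor polynomial in $n$.

For $m=1$ the theorem goes back to [3]. The sharp constants are due to Massart [4], and his result has been given short proofs by Reeve [5] and Le Boudec [6]. For general $m$ we know of three methods.

The method of [1] stops $S_n-F$ at its first crossing of a level and proceeds by induction on $m$. What happens after the crossing depends on what happened before it. The proof therefore needs conditional binomial estimates and a division of the cube into several regions, as well as a reduction to continuous $F$. Kiefer [7] later showed that every $c<2$ is admissible.

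A second method replaces the sample by a Poisson process, applies a maximal inequality for processes with several parameters, estimates Poisson tails, and returns to fixed $n$; see Einmahl [8].

The third, now standard, combines symmetrization, a bound on covering numbers, chaining, and a concentration inequality. See [9] for an exposition and [10] for refined bounds.

Our proof attaches random signs to $2n$ observations. Once the observations are fixed, the signed sum that remains after a first crossing is exactly symmetric. Each coordinate can thus be removed at the price of a factor 2, with no change in the level, until only a sum of $2n$ signs is left. The only inequalities quoted are those of Jensen and Markov. There is no Poisson process, covering, or chaining, the case $m=1$ is not presupposed, and discontinuous $F$ needs no separate treatment.

The individual devices are old. Induction on the dimension by first crossings is the plan of [1]. The reflection step is Lévy's inequality [11] in its known form for sums with several indices (see Wichura [12] and Paranjape and Park [13]); we prove what we need of it. The second sample is used as in [2]. Paying a factor 2 to randomize the sample size in a monotone event is familiar from Poisson approximation [14, Chapter 5]. The closest earlier arguments are the Poisson method just described and the symmetrization method of Marcus and Zinn [15] for real variables. What we offer is the combination, which we have not seen used to prove Theorem 1.

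At the end of §2 we deduce Kiefer's range $c<2$, with the help of one quoted inequality, and obtain a bound for the star discrepancy.

The same argument gives the limit theorem of [1], whose statement requires some more notation. Let $F_j$ be the $j$th marginal d.f. of $F$. For $k\ge2$, let $A_k^m$ consist of the points $w$ such that, for each $j$, the interval $[F_j(w_j),F_j(w_j+0)]$ contains a multiple of $1/k$. Restricting $x$ to $A_k^m$ in the definitions above gives $D_{n,k}$, $D_{n,k}^\pm$, $G_{n,k}$, and $G_{n,k}^\pm$. Let $H_n$ and $H_{n,k}$ be the d.f.'s of the pairs

$$W_n=n^{1/2}(D_n^+,D_n^-),\qquad W_{n,k}=n^{1/2}(D_{n,k}^+,D_{n,k}^-).$$

For fixed $k$, the d.f.'s $G_{n,k}$, $G_{n,k}^\pm$, $H_{n,k}$ have weak limits $G_{\infty,k}$, $G_{\infty,k}^\pm$, $H_{\infty,k}$ as $n\to\infty$ (see §3).

**THEOREM 2.** *Fix $m$ and $F$. The sequences $H_n$ $(n\to\infty)$ and $H_{\infty,k}$ $(k\to\infty)$ converge weakly to one and the same d.f. $H$. The corresponding statements hold with $G$, $G^+$, or $G^-$ in place of $H$.*

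**2. Proof of Theorem 1.** By left continuity the suprema below may be taken over rational $x$, so they are measurable. Let $\epsilon_1,\dots,\epsilon_{2n}$ be independent of one another and of the $X_i$, each equal to $\pm1$ with probability $1/2$. Define

$$T_l=\max_x\Big[\sum_{i=1}^{l}I_i(x)-\sum_{i=l+1}^{2n}I_i(x)\Big]\qquad(0\le l\le 2n),$$

$$M=\max_x\sum_{i=1}^{2n}\epsilon_iI_i(x),\qquad R=\sum_{i=1}^{2n}\epsilon_i .$$

We shall show that, for every real $t$,

$$P\{T_n>t\}\le 2P\{M>t\},\tag{2.1}$$

$$P\{M>t\}\le 2^mP\{R>t\},\tag{2.2}$$

and then pass from $T_n$ to $D_n^\pm$ by averaging over half of the observations.

To prove (2.1), condition on the signs and suppose that $l$ of them are positive. Then $M$ has the law of $T_l$, since permuting the $X_i$ does not alter their joint law. If $l\ge n$, then $T_l\ge T_n$, because the $I_i$ are nonnegative. As $l\ge n$ with probability at least $1/2$, (2.1) follows.

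We prove (2.2) conditionally on the observations. In fact we prove it for any fixed points $X_1,\dots,X_N$, distinct or not, with any $N\ge0$ in place of $2n$. We use induction on $m$, starting from $m=0$, where the condition $X_i<x$ is vacuous and $M=R$. Let $m\ge1$. Number the points so that their last coordinates are nondecreasing, let $X_i'$ be $X_i$ without its last coordinate, and put

$$M_l'=\max_{y\in\mathbb R^{m-1}}\ \sum_{i\le l,\ X_i'<y}\epsilon_i\qquad(0\le l\le N).$$

An upper bound on the last coordinate selects an initial segment of the indices, so $M\le\max_l M_l'$. Stop at the first $l$ for which $M_l'>t$, if there is one, and choose a point $y$ at which $M_l'$ is attained. This requires looking only at $\epsilon_1,\dots,\epsilon_l$. Given these signs, the sum

$$\sum_{i>l,\ X_i'<y}\epsilon_i$$

is symmetric. It is therefore nonnegative with probability at least $1/2$, and in that case $M_N'>t$. Hence

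$$P\{M>t\}\le P\{\max_l M_l'>t\}\le2P\{M_N'>t\}.$$

Since $M_N'$ is the variable $M$ for the points $X_i'$ of $\mathbb R^{m-1}$, the induction is complete.

For each $x$, the expression maximized in $T_n$ has conditional mean $n[S_n(x)-F(x)]$ given $X_1,\dots,X_n$. Thus

$$nD_n^+\le E(T_n\mid X_1,\dots,X_n).\tag{2.3}$$

Likewise $E(T_n\mid X_{n+1},\dots,X_{2n})$ is at least the variable $nD_n^-$ formed from the second half of the observations. Let $\lambda>0$. Jensen's inequality, followed by (2.1) and (2.2) integrated against $\lambda e^{\lambda t}\,dt$, gives

$$Ee^{\lambda nD_n^\pm}\le Ee^{\lambda T_n}\le2^{m+1}Ee^{\lambda R}=2^{m+1}(\cosh\lambda)^{2n}<2^{m+1}e^{n\lambda^2}.\tag{2.4}$$

By Markov's inequality,

$$1-G_n^\pm(r)<2^{m+1}\exp(n\lambda^2-\lambda rn^{1/2}).$$

Taking $\lambda=r/(2n^{1/2})$ yields (1.2) and (1.3), and adding these yields (1.1). Theorem 1 is proved.

We add some remarks on the constants. By (2.4), $Ee^{\lambda nD_n}<2^{m+2}e^{n\lambda^2}$. Jensen's inequality, with $n\lambda^2=(m+2)\log2$, then gives

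$$E\,n^{1/2}D_n\le a,\qquad a=2\,[(m+2)\log2]^{1/2}.\tag{2.5}$$

The exponent can now be improved in the usual way. McDiarmid's inequality [16] states that, if a function $f$ of $n$ independent variables changes by at most $b$ when any one of them is changed, then $P\{f\ge Ef+s\}\le\exp(-2s^2/(nb^2))$ for $s\ge0$. For $f=n^{1/2}D_n$ we may take $b=n^{-1/2}$, and so

$$1-G_n(r)\le e^{-2(r-a)^2}\qquad(r\ge a).\tag{2.6}$$

If $0<c<2$, then $2(r-a)^2\ge cr^2-2ca^2/(2-c)$. Consequently $1-G_n(r)<c_0e^{-cr^2}$ for all $r>0$ whenever $c_0>\exp(2ca^2/(2-c))$; for $r<a$ the right member exceeds one. This is the inequality of [7]. It is shown in [1] that $c=2$ is impossible for $m>1$.

When $F$ is uniform on the unit cube, $D_n$ is the star discrepancy of the sample. So (2.5) contains the theorem of [17] that some set of $n$ points has star discrepancy at most $C(m/n)^{1/2}$, with $C$ absolute. It allows $C=2.15$ for $m\ge3$, and $C=1.67$ for all sufficiently large $m$. Suzuki [18] recently obtained $C=2.3463$, for all $m$, by bracketing and chaining.

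Finally, Theorem 1 may be applied to the vectors $(X_i,-X_i)$ in $\mathbb R^{2m}$. This shows that (1.1)–(1.3) hold, with $2m$ in place of $m$, when the deviations are taken over all open boxes with sides parallel to the axes.

**3. Proof of Theorem 2.** As in [1], we cut the space into thin slabs and use fourth moments. The estimate for a slab comes directly from §2. Let $O_x=\{z:z<x\}$, and for a Borel set $B$ put

$$Z_n(B)=n^{-1/2}\sum_{i=1}^n\,[1_B(X_i)-P\{X_1\in B\}].$$

We first show that, for any Borel set $V$ with $P\{X_1\in V\}=p$,

$$E\sup_x|Z_n(V\cap O_x)|^4\le2^{m+2}(p/n+6p^2).\tag{3.1}$$

In §2 replace $I_i(x)$ by $1_V(X_i)I_i(x)$, and $R$ by $R_V=\sum_{i\le2n}\epsilon_i1_V(X_i)$. The proof of (2.1) is unchanged, and (2.2) follows on retaining only the points which lie in $V$. As in (2.3), the conditional means of $T_n$ given the two halves of the observations dominate copies of the two variables $\sup_x[\pm n^{1/2}Z_n(V\cap O_x)]$. Now argue as in (2.4), with the nondecreasing convex function $\max(u,0)^4$ in place of $e^{\lambda u}$, and add the two resulting inequalities. Since $R_V$ is symmetric, we obtain

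$$n^2E\sup_x|Z_n(V\cap O_x)|^4\le2^{m+1}ER_V^4\le2^{m+1}(2np+12n^2p^2),$$

which is (3.1).

Fix a positive integer $q$. For $1\le j\le m$ and $0\le h<q$, let $V_{j,h}$ be the union of all slabs $\{z:s\le z_j<t\}$ for which $F_j(s)$ and $F_j(t)$ both lie in $[h/q,(h+2)/q]$. Each such slab has probability at most $2/q$. So has $V_{j,h}$, which is either empty or the union of an increasing sequence of them. Put

$$U_{n,q}=\max_{j,h}\ \sup_x|Z_n(V_{j,h}\cap O_x)|.$$

Summing (3.1) over these $mq$ sets gives

$$EU_{n,q}^4\le m2^{m+3}(1/n+12/q).\tag{3.2}$$

Suppose that $x$ and $y$ differ only in the $j$th coordinate and that $|F_j(x_j)-F_j(y_j)|\le1/q$. Then $O_x$ and $O_y$ agree outside some $V_{j,h}$, so that $|Z_n(O_x)-Z_n(O_y)|\le2U_{n,q}$. Changing the coordinates one at a time, we find that

$$|Z_n(O_x)-Z_n(O_y)|\le2mU_{n,q}\quad\text{whenever}\quad\max_j|F_j(x_j)-F_j(y_j)|\le1/q.\tag{3.3}$$

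We next need two facts about $A_k^m$. With $j$ fixed, call a real number $w$ a *grid value* if $F_j(w)\le h/k\le F_j(w+0)$ for some integer $h$.

First, $F_j$ takes only finitely many values at grid values, since for each $h$ at most one $w$ satisfies $F_j(w)<h/k\le F_j(w+0)$. The slabs whose two endpoints lie in a given level set of $F_j$ have a union of probability zero. Hence, with probability one, $D_{n,k}^\pm$ are maxima over a finite set which does not depend on $n$. By the multivariate central limit theorem, $W_{n,k}$ converges in law to a pair $W_{\infty,k}$. This accounts for the limits introduced in §1.

Second, for all large $k$, every value of $F_j$ lies within $1/q$ of its value at some grid value. To see this, fix $s$. If $F_j(s)=1$, then $s$ is itself a grid value. Otherwise, for large $k$, there is an $h$ with

$$F_j(s)<h/k\le F_j(s)+1/k<1.$$

A quantile $w$ of order $h/k$ is then a grid value with $w\ge s$, so $0\le F_j(w)-F_j(s)\le1/k$. It remains to apply this to finitely many $s$, chosen so that the numbers $F_j(s)$ come within $1/(2q)$ of every value of $F_j$.

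Let $\|\cdot\|$ be the maximum norm in the plane. By the second fact and (3.3), once $k$ is large enough we have $\|W_n-W_{n,k}\|\le2mU_{n,q}$ for every $n$. Since $q$ is arbitrary, (3.2) yields

$$\lim_{k\to\infty}\ \limsup_{n\to\infty}\ E\|W_n-W_{n,k}\|=0.\tag{3.4}$$

By Theorem 1 the sequence $W_n$ is tight. Let $W$ be its limit in law along some subsequence. For every bounded function $f$ with Lipschitz constant at most one,

$$|Ef(W)-Ef(W_{\infty,k})|\le\limsup_{n\to\infty}E\|W_n-W_{n,k}\|.$$

By (3.4), $W_{\infty,k}$ converges in law to $W$ as $k\to\infty$. The law of $W$ is therefore the same for every subsequence, and the whole sequence $W_n$ converges to it. This proves the assertion about $H$. The assertions about $G^+$, $G^-$, and $G$ follow because the two coordinates of a pair, and their maximum, are continuous functions of the pair.
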